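\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Multifidelity Monte Carlo Sampling for Unknown Computational Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An order of model evaluations for multifidelity Monte Carlo (MFMC) estimation is constructed which does not depend on the computational budget, so that sampling can be interrupted or extended at any time. The set of models is fixed, with known correlations and nonincreasing costs satisfying the usual MFMC conditions. For any number of such models, and at every budget which suffices to evaluate each of them once, the mean squared error is at most $3/2$ times that of the best integer allocation of the same models for that budget. No deterministic order can guarantee a smaller constant, and the worst-case factor of the rounding procedure of Gruber, Gunzburger, Ju and Wang is $2$. A second order reaches every error tolerance with at most $3/2$ times the least cost, which is again sharp. No deterministic order can guarantee a constant below $2$ in both senses at once.
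\end{abstract}

\maketitle

\section{Introduction}

Multifidelity Monte Carlo (MFMC) estimation \cite{ng2014,peherstorfer2016} divides a computational budget between an expensive model and its cheaper surrogates. When the budget pays for only a few expensive evaluations, it matters that sample sizes are integers. This regime was studied by Gruber, Gunzburger, Ju and Wang \cite{gruber2023}, who pose the allocation as an integer program and give a rounding procedure which is feasible whenever every model can be evaluated once. Their program takes the budget as input. However, computing time may be cut short or extended after sampling has begun, and evaluations which have been paid for cannot be exchanged for others. This is a real obstruction, because the optimal integer allocations are not nested. In the short column benchmark of \cite{gruber2023}, raising the budget from $610$ to $615$ changes the optimum from $(1,1,92)$ to $(1,2,83)$ (see Section~\ref{sec:examples}). It is therefore natural to ask how much accuracy must be given up if a single order of evaluations is to serve all budgets.

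This work answers the question exactly for deterministic orders in the setting of \cite{gruber2023}, where the model set is fixed and has known costs and correlations satisfying \eqref{eq:hyp}. For any number of models, Algorithm~\ref{alg:early} produces an order whose mean squared error (MSE) is within a factor $3/2$ of the integer optimum at every feasible budget (Theorem~\ref{thm:variance}). The constant cannot be improved, even for two models (Theorem~\ref{thm:lower}). By comparison, the procedure of \cite{gruber2023} can lose a factor arbitrarily close to $2$. If the unknown quantity is the error tolerance, the best possible factor in cost is also $3/2$ (Theorem~\ref{thm:cost}). The two goals conflict, since the first calls for an early second evaluation of the expensive model and the second calls for a late one. The best constant which can be guaranteed for both is $2$. More generally, when all allocations must evaluate each model at least $n$ times, the constants $3/2$ and $2$ become $(n+2)/(n+1)$ and $(n+1)/n$ (Corollary~\ref{cor:minimax}).

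Several lines of earlier work bear on this problem. Integer MFMC allocations for a prescribed tolerance are computed by recursive rounding in \cite{liang2026}, while \cite{schaden2020,croci2023} optimize more general linear estimators for a prescribed budget or tolerance through a continuous relaxation. Continuation multilevel Monte Carlo \cite{collier2015} passes through a sequence of tolerances in order to calibrate its parameters. The failure of nestedness is known in apportionment as the Alabama paradox \cite{balinski2001}. It can be avoided for equal sampling costs, where marginal allocation \cite{fox1966} gives an optimal allocation of every size \cite{wright2012}. For unequal costs, the standard analysis of that method gives the factor $2$ (Lemma~\ref{lem:greedy}). The closest sharp result appears to be that of Epstein et al.\ \cite{epstein2012}: any finite set of weighted jobs can be ordered so that the unfinished weight is always within a factor $4$ of the least possible, and $4$ is optimal. The idea of trimming earlier solutions to fit inside a later one, which is used below, comes from that work and from incremental approximation more generally \cite{lin2010}. The new point is that in MFMC the loss from trimming can be charged to the variance of those models whose sample sizes have not yet been raised. The next section fixes notation and reviews the existing methods from this point of view.

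\section{Overview of MFMC and Sampling Schedules}\label{sec:overview}

Let $f^1,\dots,f^k$, $k\geq2$, be models of a random input $Z$ with evaluation costs $w_i$ and variances $0<\sigma_i^2<\infty$. Write $\rho_{1,i}$ for the correlation between $f^1(Z)$ and $f^i(Z)$, and set $\rho_{1,k+1}=0$. If $\bar y^i_m$ is the average of $f^i$ over the first $m$ terms of one i.i.d.\ sequence of inputs, the MFMC estimator of $\mathbb{E}[f^1(Z)]$ with sample sizes $m_1\leq\dots\leq m_k$ is
\[
\hat y=\bar y^1_{m_1}+\sum_{i=2}^k\alpha_i\lr{\bar y^i_{m_i}-\bar y^i_{m_{i-1}}}.
\]
The weights $\alpha_i=\rho_{1,i}\sigma_1/\sigma_i$ are optimal for every $\bb m$ \cite{peherstorfer2016}. With this choice, the MSE and the cost are
\begin{equation}\label{eq:V}
V(\bb m)=\sum_{i=1}^k\frac{a_i}{m_i},\qquad c(\bb m)=\sum_{i=1}^kw_im_i,\qquad\text{where}\quad a_i=\sigma_1^2\lr{\rho_{1,i}^2-\rho_{1,i+1}^2}.
\end{equation}
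As in \cite{gruber2023}, these data are regarded as known, and it is assumed throughout that
\begin{equation}\label{eq:hyp}
w_1\geq\dots\geq w_k>0,\qquad 0<\frac{a_1}{w_1}<\dots<\frac{a_k}{w_k}.
\end{equation}
The second chain of inequalities restates the conditions on costs and correlations in \cite[Theorem 3.4]{peherstorfer2016}. Fix an integer $n\geq1$, and for $p\geq n\sum_iw_i$ define
\begin{equation}\label{eq:MIP}
\cF=\{\bb m\in\mathbb{Z}^k: n\leq m_1\leq\dots\leq m_k\},\qquad V^*(p)=\min\{V(\bb m):\bb m\in\cF,\ c(\bb m)\leq p\}.
\end{equation}
The case $n=1$ is the integer program of \cite{gruber2023}. Larger $n$ describes a computation which starts with $n$ evaluations of every model. Inequalities between vectors are understood componentwise. Note that $\cF$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$.

A \emph{schedule} is an infinite deterministic sequence $\bb y^0=(n,\dots,n),\bb y^1,\bb y^2,\dots$ in $\cF$ in which each \emph{step} $\bb y^t\to\bb y^{t+1}$ adds a coordinate vector $\bb e_j$, that is, one evaluation of $f^j$. If the computation is stopped at budget $p$, the available allocation $\bb y(p)$ is the last term of cost at most $p$. The quality of a schedule is measured by
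\[
R_V=\sup_{p\geq c(\bb y^0)}\frac{V(\bb y(p))}{V^*(p)},\qquad
R_c=\sup_{\varepsilon>0}\frac{\min\{c(\bb y^t):V(\bb y^t)\leq\varepsilon\}}{\min\{c(\bb m):\bb m\in\cF,\ V(\bb m)\leq\varepsilon\}},
\]
where $\min\emptyset=\infty$. Thus $R_V$ is the loss in MSE from not knowing the budget, and $R_c$ is the loss in cost from not knowing the tolerance. Grouping budgets and tolerances by the step during which they are passed gives
\begin{equation}\label{eq:steps}
R_V=\sup\left\{\frac{V(\bb y^t)}{V(\bb m)}:c(\bb m)<c(\bb y^{t+1})\right\},\qquad
R_c=\sup\left\{\frac{c(\bb y^{t+1})}{c(\bb m)}:V(\bb m)<V(\bb y^t)\right\},
\end{equation}
with both suprema taken over $t\geq0$ and $\bb m\in\cF$.

For $n=1$, the procedure of \cite[Algorithm 2]{gruber2023} computes the real numbers $\max\{1,\tau\sqrt{a_i/w_i}\}$, with $\tau$ chosen so that their cost is $p$, and rounds them down. The result is nondecreasing in $p$, so it can be followed without knowing the budget. These real numbers minimize $V$ over all real vectors with entries at least $1$ and cost at most $p$. Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the resulting MSE is at most $2V^*(p)$.

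A second candidate is marginal allocation. Define the \emph{efficiency} of a step which raises $m_j$ from $r$ to $r+1$ to be
\[
\frac{a_j}{w_j\,r(r+1)},
\]
which is the decrease in $V$ per unit cost. The \emph{greedy schedule} $\bb g^0,\bb g^1,\dots$ always takes a most efficient step, with ties broken in any fixed way. It stays in $\cF$, because \eqref{eq:hyp} makes $f^{j+1}$ preferable to $f^j$ whenever $m_j=m_{j+1}$. The efficiencies of its steps are nonincreasing and tend to zero, so every coordinate tends to infinity. The following is the classical Lagrangian argument \cite{everett1963,fox1966}.

\begin{lemma}\label{lem:greedy}
For all $t\geq0$ and $\bb m\in\cF$,
\[
c(\bb m)<c(\bb g^t)\implies V(\bb m)>V(\bb g^t),\qquad V(\bb m)<V(\bb g^t)\implies c(\bb m)>c(\bb g^t).
\]
Consequently, the greedy schedule has $R_V\leq1+1/n$ and $R_c\leq1+1/n$.
\end{lemma}

\begin{proof}
Let $\mu>0$ be the efficiency of the step leaving $\bb g^t$. All earlier steps have efficiency at least $\mu$, and all remaining ones have efficiency at most $\mu$. Hence $g^t_j$ minimizes $a_j/r+\mu w_jr$ over the integers $r\geq n$, so $\bb g^t$ minimizes $V+\mu c$ over $\cF$. This gives both implications. A step multiplies one coordinate by at most $1+1/n$, so the last claim follows from \eqref{eq:steps}.
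\end{proof}

\section{Optimal Schedules for MFMC}\label{sec:main}

The goal is now to replace $1+1/n$ by
\[
\kappa=\frac{n+2}{n+1}.
\]
The only greedy steps which can violate $R_V\leq\kappa$ are the $k$ steps which raise a coordinate from $n$ to $n+1$. Let $\bb g^{T_i}\to\bb g^{T_i}+\bb e_i$ be this step for model $i$, so that $0=T_k<\dots<T_1$. Introduce the notation
\[
\gamma_i=\frac{a_i}{n(n+1)},\qquad\lambda_i=\frac{\gamma_i}{w_i},\qquad b_i(\bb m)=\sum_{j>i}\frac{a_j}{m_j}
\]
for the decrease in $V$ at this step, its efficiency, and the part of $V$ due to the cheaper models. For $i<k$, the allocations from which such a step can be taken form the set
\[
\cK_i=\{\bb v\in\cF: v_i=n,\ v_{i+1}\geq n+1\},
\]
which contains $\bb g^{T_i}$.

Algorithm~\ref{alg:early} leaves the step in place if $b_i(\bb g^{T_i})\geq\gamma_i$. Otherwise the step is taken sooner, from a carefully chosen allocation $\bb u\leq\bb g^{T_i}$. The earlier part of the schedule is trimmed so that it ends at $\bb u$, and the omitted evaluations are made up afterwards in greedy order.

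\begin{algorithm}[!ht]
\caption{MFMC Schedule for an Unknown Budget}\label{alg:early}
\begin{algorithmic}[1]
\Require Data satisfying \eqref{eq:hyp} and an integer $n\geq1$.
\State Compute $\bb g^0,\dots,\bb g^{T_1+1}$ and initialize the list $Y\gets(\bb g^0,\bb g^1)$.
\For{$i=k-1,\dots,1$}
  \State Append $\bb g^t$ to $Y$ for $T_{i+1}+2\leq t\leq T_i$, so that $Y$ ends at $\bb g^{T_i}$.
  \If{$b_i(\bb g^{T_i})\geq\gamma_i$}
    \State Append $\bb g^{T_i}+\bb e_i$ to $Y$.
  \Else
    \State Among the $\bb v\in\cK_i$ with $\bb v\leq\bb g^{T_i}$, choose a minimizer $\bb u$ of largest cost for
    \[L_i(\bb v)=\max\{b_i(\bb v),\gamma_i\}+\lambda_i\,c(\bb v).\]
    \State Replace every term $\bb y$ of $Y$ by $\bb y\wedge\bb u$.
    \State Append $(\bb u\vee\bb g^t)+\bb e_i$ to $Y$ for $t=0,\dots,T_i$, and delete repeated terms.
  \EndIf
\EndFor
\State \Return $Y$, followed by $\bb g^t$ for $t\geq T_1+2$.
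\end{algorithmic}
\end{algorithm}

\begin{remark}
Taking the minimum or maximum with a fixed vector turns a step into a step or a repetition. Moreover, pass $i$ of the loop leaves a list which begins at $\bb g^0$ and ends at $\bb g^{T_i+1}$. The output is therefore a schedule. Its construction uses no model evaluations and at most $k-1$ finite integer minimizations. No claim is made about the complexity of these minimizations for large $k$.
\end{remark}

For the next two lemmas, fix $i<k$ with $b_i(\bb g^{T_i})<\gamma_i$ and drop the subscript $i$ from $\gamma,\lambda,b,\cK,L,T$. Write $\bb g=\bb g^T$, let $\bb u$ be chosen as in Algorithm~\ref{alg:early}, and set
\[
s=\max\{b(\bb u)-\gamma,0\}.
\]
Since the greedy step leaving $\bb g$ has efficiency $\lambda$, and each model $j>i$ has already been raised at least once,
\begin{equation}\label{eq:marginal}
\lambda w_j\,g_j(g_j-1)\leq a_j\leq\lambda w_j\,g_j(g_j+1),\qquad j>i.
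\end{equation}

\begin{lemma}\label{lem:u}
The following statements hold.
\begin{enumerate}[(a)]
\item If $\bb v\in\cK$ and $c(\bb v)<c(\bb u)$, then $b(\bb v)>\gamma+s$.
\item $(n+1)s\leq b(\bb g)$.
\item If $\bb m\in\cF$, $m_i=n$ and $c(\bb m)<c(\bb u+\bb e_i)$, then $s\leq\kappa\,b(\bb m)$.
\item If $\bb m\in\cF$, $m_i>n$ and $c(\bb m)<c(\bb g+\bb e_i)$, then $\bb m=\bb v+\bb e_i$ for some $\bb v\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:marginal}, lowering a coordinate $v_j>g_j$ by one raises $b$ by at most $\lambda w_j$, while it lowers $\lambda c$ by exactly $\lambda w_j$. Hence $L(\bb v\wedge\bb g)\leq L(\bb v)$ for every $\bb v\in\cK$, and $\bb u$ minimizes $L$ over all of $\cK$. If $c(\bb v)<c(\bb u)$, it follows that $\max\{b(\bb v),\gamma\}>\gamma+s$, which is the claim.

Statements (b) and (c) are trivial when $s=0$, so suppose for these that $s>0$. Then $b(\bb u)>\gamma>b(\bb g)$, and the set $J=\{j>i:u_j<g_j\}$ is nonempty. Given $j\in J$, let $l\geq j$ be the last index with $u_l=u_j$. Then $\bb u+\bb e_l\in\cK$, and $\bb u+\bb e_l\leq\bb g$ because $g_l\geq g_j>u_l$. Since $\bb u$ is a minimizer of largest cost,
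\[
0<L(\bb u+\bb e_l)-L(\bb u)=\lambda w_l-\min\left\{s,\frac{a_l}{u_l(u_l+1)}\right\}.
\]
The second entry of the minimum is at least $\lambda w_l$ by \eqref{eq:marginal}. Therefore $s<\lambda w_l\leq\lambda w_j$, and $u_j\geq n+1$ gives
\begin{equation}\label{eq:s}
(n+1)s<\lambda w_ju_j,\qquad j\in J.
\end{equation}

(b) For any $j\in J$, \eqref{eq:marginal} gives $\lambda w_ju_j\leq\lambda w_j(g_j-1)\leq a_j/g_j\leq b(\bb g)$. Now apply \eqref{eq:s}.

(c) For $j>i$, put
\[
\beta_j=\frac{a_j}{u_j},\qquad\omega_j=\lambda w_ju_j,\qquad\theta_j=\sqrt{\beta_j\omega_j}=\sqrt{\lambda a_jw_j},\qquad S=\sum_{j>i}\theta_j.
\]
The first $i$ coordinates of both $\bb m$ and $\bb u$ equal $n$. The Cauchy--Schwarz inequality, the bound on $c(\bb m)$, and $\lambda w_i=\gamma<b(\bb u)$ then yield
\begin{equation}\label{eq:CS}
S^2\leq b(\bb m)\sum_{j>i}\lambda w_jm_j\leq b(\bb m)\Big(\gamma+\sum_{j>i}\omega_j\Big)\leq b(\bb m)\sum_{j>i}(\beta_j+\omega_j).
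\end{equation}
If $j\in J$, then $\omega_j\leq\beta_j$ by \eqref{eq:marginal} and $2s\leq\omega_j$ by \eqref{eq:s}, so
\[
s(\beta_j+\omega_j)\leq2s\beta_j\leq\theta_j^2\leq S\theta_j.
\]
Any such $j$ also shows that $(n+1)s\leq\omega_j\leq\theta_j\leq S$. If $j>i$ is not in $J$, then $u_j=g_j\geq2$, and \eqref{eq:marginal} gives $1/2\leq\beta_j/\omega_j\leq3/2$. Hence $\beta_j+\omega_j\leq3\theta_j$ and
\[
s(\beta_j+\omega_j)\leq\frac{3}{n+1}S\theta_j\leq\kappa S\theta_j.
\]
Summation gives $s\sum_{j>i}(\beta_j+\omega_j)\leq\kappa S^2$, and comparison with \eqref{eq:CS} proves (c).

(d) Let $\bb q$ be the least element of $\cK$, whose first $i$ coordinates are $n$ and whose others are $n+1$. Then $\bb m\geq\bb q+\bb e_i$, and by \eqref{eq:marginal},
\[
c(\bb m)-c(\bb q+\bb e_i)<c(\bb g)-c(\bb q)\leq\sum_{j>i}w_j(g_j-1)\leq\frac{b(\bb g)}{\lambda}<w_i.
\]
Since $w_j\geq w_i$ for $j\leq i$, the first $i$ coordinates of $\bb m$ and $\bb q+\bb e_i$ must agree.
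\end{proof}

The allocation $\bb u$ may contain evaluations which the greedy schedule makes only much later. The next result limits the harm done by these while the omitted evaluations are being made up.

\begin{lemma}\label{lem:join}
If $0\leq t<T$, $\bb v\in\cK$ and $c(\bb v)<c(\bb u\vee\bb g^{t+1})$, then $b(\bb u\vee\bb g^t)\leq\frac52\,b(\bb v)$.
\end{lemma}

\begin{proof}
With $\bb q$ as above, write $E(\bb v)=c(\bb v)-c(\bb q)$ and $\bb q^t=\bb q\vee\bb g^t\in\cK$. By the proof of Lemma~\ref{lem:greedy} and convexity, there is $\mu>0$ such that $q^{t+1}_j$ minimizes $a_j/r+\mu w_jr$ over the integers $r\geq n+1$ for every $j>i$. Thus any element of $\cK$ which is cheaper than $\bb q^{t+1}$ has a larger value of $b$. Also $b(\bb q^{t+1})\geq\frac23b(\bb q^t)$, because the coordinates involved are at least $2$ and increase by at most $1$.

For $\phi\in\{2/5,3/5\}$, define $\bb v^\phi\in\cK$ by
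\[
v_j^\phi=n+1+\lfloor\phi(v_j-n-1)\rfloor,\qquad j>i.
\]
The floor removes at most $4/5$, and $(1-\phi)(n+1)\geq4/5$, so $v_j^\phi\geq\phi v_j$. It follows that
\[
E(\bb v^\phi)\leq\phi E(\bb v),\qquad b(\bb v)\geq\phi\,b(\bb v^\phi).
\]
By hypothesis, $E(\bb v)<E(\bb u\vee\bb q^{t+1})\leq E(\bb u)+E(\bb q^{t+1})$. Hence $\frac25E(\bb v)<E(\bb u)$ or $\frac35E(\bb v)<E(\bb q^{t+1})$. In the first case, Lemma~\ref{lem:u}(a) applies to $\bb v^{2/5}$ and gives $b(\bb v)\geq\frac25(\gamma+s)\geq\frac25b(\bb u)$. In the second case, $\bb v^{3/5}$ is cheaper than $\bb q^{t+1}$, so $b(\bb v)\geq\frac35b(\bb q^{t+1})\geq\frac25b(\bb q^t)$. Both $b(\bb u)$ and $b(\bb q^t)$ are at least $b(\bb u\vee\bb g^t)$, which completes the proof.
\end{proof}

These estimates lead to the main guarantee.

\begin{theorem}\label{thm:variance}
Suppose \eqref{eq:hyp} holds. For every budget $p\geq n\sum_iw_i$, the schedule of Algorithm~\ref{alg:early} satisfies
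\[
V(\bb y(p))\leq\lr{1+\frac{1}{\max\{n+1,\,y_1(p)\}}}V^*(p).
\]
In particular $R_V\leq\kappa$, which equals $3/2$ when $n=1$.
\end{theorem}

\begin{proof}
Let $A_i=\sum_{j<i}a_j/n$, and call a step $\bb y\to\bb y'$ \emph{$i$-admissible} if
\begin{equation}\label{eq:adm}
V(\bb y)-A_i\leq\kappa\lr{V(\bb m)-A_i}\qquad\text{for all $\bb m\in\cF$ with $c(\bb m)<c(\bb y')$.}
\end{equation}
Since $(\kappa-1)(A_{i+1}-A_i)=\gamma_i$, an $(i+1)$-admissible step satisfies the stronger inequality
\begin{equation}\label{eq:reserve}
V(\bb y)+\gamma_i-A_i\leq\kappa\lr{V(\bb m)-A_i}
\end{equation}
for the same $\bb m$. It will be shown by downward induction that all steps of $Y$ are $i$-admissible after pass $i$ of the loop, where the initialization counts as pass $k$. The initial step $\bb g^0\to\bb g^0+\bb e_k$ is $k$-admissible, because $\bb g^0$ is the only element of $\cF$ which is cheaper than its endpoint.

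Let $i<k$, assume the claim for $i+1$, and drop the subscript $i$ as before. Each greedy step appended at the start of pass $i$ raises a coordinate $j>i$ which is already at least $n+1$, while the first $i$ coordinates equal $n$. Such a step divides $V-A_{i+1}=b$ by at most $\kappa$, so it is $(i+1)$-admissible by Lemma~\ref{lem:greedy}. At this point $Y$ ends at $\bb g$, and all its steps satisfy \eqref{eq:reserve}.

Suppose first that $b(\bb g)\geq\gamma$. This is equivalent to
\[
(n+1)\gamma+b(\bb g)\leq\kappa\lr{n\gamma+b(\bb g)},
\]
which says that $V(\bb g)-A\leq\kappa(V(\bb g+\bb e_i)-A)$. By Lemma~\ref{lem:greedy}, the appended step is $i$-admissible, and the claim follows.

Suppose now that $b(\bb g)<\gamma$. The new list has three parts, which are checked in turn.

\emph{The trimmed steps.} Every term $\bb y$ of the old list satisfies $\bb y\leq\bb g$, and also $\bb u\leq\bb g$. Hence, by Lemma~\ref{lem:u}(b),
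\[
V(\bb y\wedge\bb u)-V(\bb y)=\sum_{j>i}\max\left\{\frac{a_j}{u_j}-\frac{a_j}{y_j},0\right\}\leq b(\bb u)-b(\bb g)\leq\gamma+s-b(\bb g)\leq\gamma.
\]
Since $c(\bb y'\wedge\bb u)\leq c(\bb y')$, inequality \eqref{eq:reserve} for $\bb y\to\bb y'$ implies \eqref{eq:adm} for $\bb y\wedge\bb u\to\bb y'\wedge\bb u$. The trimmed list ends at $\bb u$.

All remaining steps end at an allocation of cost at most $c(\bb g+\bb e_i)$. By Lemma~\ref{lem:u}(d), the vectors $\bb m$ to be tested in \eqref{eq:adm} are therefore of two types:
\begin{alignat*}{3}
&\text{(I)}\quad&&m_i=n,&\qquad V(\bb m)-A&=(n+1)\gamma+b(\bb m),\\
&\text{(II)}\quad&&\bb m=\bb v+\bb e_i\text{ with }\bb v\in\cK,&\qquad V(\bb m)-A&=n\gamma+b(\bb v).
\end{alignat*}

\emph{The step $\bb u\to\bb u+\bb e_i$.} Here $V(\bb u)-A\leq(n+2)\gamma+s$. For type (I), Lemma~\ref{lem:u}(c) gives
\[
\kappa\lr{V(\bb m)-A}=(n+2)\gamma+\kappa\,b(\bb m)\geq(n+2)\gamma+s.
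\]
For type (II), $c(\bb v)<c(\bb u)$, so Lemma~\ref{lem:u}(a) gives $\kappa(V(\bb m)-A)\geq(n+2)\gamma+\kappa s$. Thus \eqref{eq:adm} holds.

\emph{The steps $\bb z+\bb e_i\to\bb z'+\bb e_i$ with $\bb z=\bb u\vee\bb g^t$ and $\bb z'=\bb u\vee\bb g^{t+1}$.} Note that $b(\bb z)\leq b(\bb u)\leq\gamma+s$, and that $s\leq\gamma$ by Lemma~\ref{lem:u}(b). Therefore $V(\bb z+\bb e_i)-A=n\gamma+b(\bb z)\leq(n+2)\gamma$, which settles type (I). For type (II), $c(\bb v)<c(\bb z')\leq c(\bb g)$, so Lemmas~\ref{lem:greedy} and \ref{lem:u}(b) give $b(\bb v)>b(\bb g)\geq(n+1)s$. Together with Lemma~\ref{lem:join}, this yields
\[
(n+1)b(\bb z)-n\gamma\leq b(\bb z)+ns\leq\lr{\frac52+\frac{n}{n+1}}b(\bb v)\leq(n+2)\,b(\bb v).
\]
Rearranging gives $n\gamma+b(\bb z)\leq\kappa(n\gamma+b(\bb v))$, which is \eqref{eq:adm}. This completes the induction.

Since $A_1=0$, it follows that $V(\bb y(p))\leq\kappa V^*(p)$ for $p<c(\bb g^{T_1+1})$, and $y_1(p)\leq n+1$ for these budgets. For all other budgets the step in progress is greedy and $y_1(p)\geq n+1$. It raises a coordinate which is at least $y_1(p)$, so Lemma~\ref{lem:greedy} gives the factor $1+1/y_1(p)$.
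\end{proof}

An unknown tolerance calls for a simpler modification in the opposite direction. Define the \emph{delayed schedule} by always taking a most efficient step, except that $f^1$ is barred as long as the current cost is below $(n+1)w_1$. As no surrogate is ever barred, this schedule stays in $\cF$ for the same reason as the greedy one.

\begin{theorem}\label{thm:cost}
Suppose \eqref{eq:hyp} holds. Then the delayed schedule satisfies $R_c\leq\kappa$.
\end{theorem}

\begin{proof}
The step leaving a term $\bb y$ costs at most $c(\bb y)/(n+1)$. For $f^1$ this is the rule, and for $j\geq2$ it follows from $c(\bb y)\geq n(w_1+w_j)\geq(n+1)w_j$. By \eqref{eq:steps}, it suffices to show that $V(\bb m)<V(\bb y)$ implies $c(\bb m)>c(\bb y)$ for $\bb m\in\cF$.

This is clear for the initial term. For any other $\bb y$, let $\mu$ be the least efficiency among the steps taken so far. All remaining surrogate steps have efficiency at most $\mu$, so $\bb y$ minimizes $V+\mu c$ over $\{\bb m\in\cF:m_1\leq y_1\}$. This settles the case $m_1\leq y_1$. If the pending step for $f^1$ also has efficiency at most $\mu$, then $\bb y$ minimizes $V+\mu c$ over $\cF$ and the proof is finished.

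Otherwise, some step already taken is less efficient than the pending step for $f^1$, and it must be a surrogate step. Surrogate steps are taken in order of nonincreasing efficiency, so the same is true of the most recent one. That step can only have been taken while $f^1$ was barred, whence $\sum_{j\geq2}w_jy_j<w_1+w_2$. Any $\bb m\in\cF$ with $m_1>y_1$ then satisfies
\[
c(\bb m)\geq(y_1+1)(w_1+w_2)>(y_1+1)w_1+w_2>c(\bb y).\qedhere
\]
\end{proof}

A single family of two-model problems shows that all of the preceding bounds on $R_V$ and $R_c$ are sharp.

\begin{theorem}\label{thm:lower}
Let $N\geq n+2$ be an integer, and let $k=2$, $\bb a=(n(n+1),N^2)$ and $\bb w=(N^4,1)$. A schedule which never raises $m_1$ has $R_V=R_c=\infty$. Any other schedule contains a step $(n,M)\to(n+1,M)$ and satisfies
\[
R_V\geq\lr{1-\frac1{N^2}}\lr{1+\frac{1}{n+\min\{1,N^2/M\}}},\qquad
R_c\geq\lr{1-\frac1{N^2}}\lr{1+\frac{1}{n+\min\{1,M/N^4\}}}.
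\]
\end{theorem}

These data satisfy \eqref{eq:hyp}. They are realized by $f^2=NZ_2$ and $f^1=\sqrt{n(n+1)}\,Z_1+NZ_2$, where $Z_1,Z_2$ are independent standard normal variables.

\begin{proof}
The first claim holds because $V^*(p)\to0$ as $p\to\infty$. For the others, put $\beta=N^2/M$ and $x=M/N^4$, so that $V(n,M)=n+1+\beta$ and $c(n+1,M)=(n+1+x)N^4$. If $\beta\geq1$, testing the first formula of \eqref{eq:steps} with $\bb m=(n,N^4)$ gives
\[
R_V\geq\frac{n+2}{n+1+N^{-2}}\geq\lr{1-N^{-2}}\frac{n+2}{n+1}.
\]
If $\beta<1$, then $M>N^2$, and testing with $\bb m=(n+1,M-1)\in\cF$ gives
\[
R_V\geq\frac{n+1+\beta}{n+\beta M/(M-1)}\geq\lr{1-N^{-2}}\frac{n+1+\beta}{n+\beta}.
\]
Finally, both $(n,M+1)$ and $(n+1,N^2)$ have smaller MSE than $(n,M)$. The cheaper of them costs at most $(n+\min\{1,x\}+N^{-2})N^4$, so the second formula of \eqref{eq:steps} gives
\[
R_c\geq\frac{n+1+x}{n+\min\{1,x\}+N^{-2}}\geq\lr{1-N^{-2}}\frac{n+1+\min\{1,x\}}{n+\min\{1,x\}}.\qedhere
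\]
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $n\geq1$. With suprema over all $k\geq2$ and all data satisfying \eqref{eq:hyp}, and infima over all schedules for those data,
\[
\sup\inf R_V=\sup\inf R_c=\frac{n+2}{n+1},\qquad\sup\inf\max\{R_V,R_c\}=\frac{n+1}{n}.
\]
For $n=1$, the supremum over data and budgets of the MSE of \cite[Algorithm 2]{gruber2023} divided by $V^*(p)$ is $2$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:variance}, Theorem~\ref{thm:cost} and Lemma~\ref{lem:greedy}. The lower bounds follow by letting $N\to\infty$ in Theorem~\ref{thm:lower}. For the third one, note that $N^2/M$ and $M/N^4$ have product $N^{-2}$, so one of them is at most $1/N$.

For the last claim, the upper bound was noted in Section~\ref{sec:overview}. For the data of Theorem~\ref{thm:lower} with $n=1$, the real solution at the budget $2N^4+\sqrt2N^3$ is $(2,\sqrt2N^3)$. At a slightly smaller budget, rounding gives $(1,M)$ with $M=\lfloor\sqrt2N^3\rfloor$, although $(2,M)$ is still affordable. The ratio of the two MSEs is $(2+N^2/M)/(1+N^2/M)$, which tends to $2$.
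\end{proof}

\begin{remark}
The lower bound $\kappa$ for $R_V$ cannot be evaded by combining the samples differently. In the example above, write a linear estimator on i.i.d.\ inputs $\bb z_j$ as $\sum_j(\xi_jf^1(\bb z_j)+\eta_jf^2(\bb z_j))$, with deterministic coefficients. It is unbiased for all model means exactly when $\sum_j\xi_j=1$ and $\sum_j\eta_j=0$. If it uses $n$ evaluations of $f^1$ and $M$ of $f^2$, its variance is
\[
a_1\sum_j\xi_j^2+a_2\sum_j(\xi_j+\eta_j)^2\geq\frac{a_1}{n}+\frac{a_2}{M+n}.
\]
Using this in place of $V(n,M)$ weakens the bound on $R_V$ by at most the factor $N^2/(N^2+n)$, which tends to $1$.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

Two examples with $n=1$ illustrate these results. All values are obtained directly from \eqref{eq:V}, so no sampling is involved.

\subsection{A short column}

The three models selected for the short column benchmark of \cite{gruber2023} have costs $\bb w=(100,50,5)$, and the correlations reported there give
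\[
\bb a/\sigma_1^2\approx\lr{1.0710\times10^{-4},\ 2.6163\times10^{-3},\ 0.99728}.
\]
In units of $\sigma_1^2$, a second evaluation of the middle model lowers $V$ by $1.308\times10^{-3}$. It displaces ten evaluations of the cheapest model, which raises $V$ by $1.322\times10^{-3}$ at $p=610$ and by $1.292\times10^{-3}$ at $p=615$. Any other additional evaluation of the first two models gains less than $4.4\times10^{-4}$ and displaces at least as much. The optima at these two budgets are therefore $(1,1,92)$ and $(1,2,83)$, and no schedule contains both.

For these data, the greedy schedule makes the second evaluations of the middle and high-fidelity models at $m_3=87$ and $m_3=610$, respectively. In both cases $b_i>\gamma_i$, so Algorithm~\ref{alg:early} returns the greedy schedule unchanged.

\subsection{An inexpensive surrogate}

The modifications become active when the high-fidelity model dominates the cost. Let $k=2$, $\sigma_1=1$, $\rho_{1,2}^2=0.9$ and $\bb w=(10^4,1)$, so that $V(\bb m)=0.1/m_1+0.9/m_2$. Table~\ref{tab:two} lists the number $M$ of surrogate evaluations which each method makes before its second high-fidelity evaluation. It also lists the largest ratios in \eqref{eq:steps} for the step $(1,M)\to(2,M)$.

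\begin{table}[!ht]
\caption{Timing of the second high-fidelity evaluation and the losses incurred at that step. Where rounding raises both sample sizes together, the surrogate is evaluated first.}\label{tab:two}
\centering\small
\begin{tabular}{lrcc}\toprule
Method & $M$ & MSE ratio & Cost ratio\\\midrule
Algorithm~\ref{alg:early} & 18 & 1.499 & 1.998\\
Greedy schedule & 424 & 1.959 & 1.959\\
Rounding of \cite{gruber2023} & 600 & 1.971 & 1.943\\
Delayed schedule & 10000 & 1.998 & 1.500\\\bottomrule
\end{tabular}
\end{table}

Both existing methods lose nearly a factor $2$ in each sense. Algorithm~\ref{alg:early} starts the second high-fidelity evaluation as soon as the remaining surrogate variance $0.9/M$ has fallen to the gain $0.05$ from that evaluation. The delayed schedule waits until the surrogate has consumed the cost of that evaluation. Each brings one ratio down to $3/2$ and leaves the other near $2$, in line with Corollary~\ref{cor:minimax}.

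\section{Conclusion}

For a fixed set of models with known data satisfying \eqref{eq:hyp}, the worst-case price of running MFMC in a deterministic order without knowing the budget has been shown to be exactly a factor $3/2$ in MSE, whatever the number of models. The price of not knowing the tolerance is exactly a factor $3/2$ in cost, and the best guarantee for both at once is $2$. These comparisons are made with the integer program \eqref{eq:MIP}, in which no model may be dropped. The corresponding constants for randomized schedules, and for a model selection which changes with the budget, are not determined here.

\end{document}
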